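# A Short Proof of the Guarantee for Informative and Communication-efficient Sensor Placements

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wireless sensor network should collect useful measurements and deliver them cheaply. Krause, Guestrin, Gupta and Kleinberg proved that both goals can be approximated together when sensing quality is monotone, submodular and $(r,\gamma)$-local. Their randomized algorithm, pSPIEL, obtains in expectation an $\Omega(\gamma)$ fraction of the quality of any tree, at $O(r\cdot\dim)$ times its cost, where $\dim$ is the doubling dimension. We give a simpler proof of a stronger guarantee: a deterministic algorithm obtains a $\gamma/3$ fraction at $4r+2$ times the cost, in every graph. The algorithm is the greedy labeling method of Khuller, Purohit and Sarpatwar, and its analysis under $(r,\gamma)$-locality rests on one chain of inequalities. The only outside result used is an approximation algorithm for $k$-MST, which the original proof also needs. The same lemmas give short proofs for path planning and for pSPIEL itself.

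**Keywords:** Sensor placement, communication cost, submodularity, locality, approximation algorithms

## 1 Introduction

Sensors that monitor a building tell us most when they are spread out, and they communicate most cheaply when they are close together. If each location had a fixed reward, balancing these demands would be a standard network design problem. However, nearby sensors partly repeat each other's measurements, so the value of a location depends on the rest of the placement.

Krause et al. (2006, 2010) overcame this obstacle for objectives under which distant groups of sensors are approximately independent. They partition the locations at random, discard those near cluster boundaries, and order each cluster greedily. They then solve a fixed-reward problem on an auxiliary graph of chains and translate the answer back. Each stage needs its own analysis, and the partition brings the doubling dimension into the bound.

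In this paper, we show that the locations need not be partitioned. Following Khuller et al. (2014), we run the greedy algorithm once on all locations and take each marginal gain as a fixed reward. The nodes of an optimal placement may receive no reward at all. We prove that a comparable reward must then be available close to them.

Our contributions are:

- A short proof of the main guarantee of Krause et al. (2010, Theorem 1). It needs no padded decomposition, sampling lemma or chain graph, and it does not invoke the $(1-1/e)$ theorem for the greedy algorithm.
- A stronger conclusion, which holds deterministically and does not depend on the dimension.
- Two further applications of the same lemmas, to path planning and to the original pSPIEL algorithm.

## 2 Problem statement

Let $G=(V,E)$ be an undirected graph on $n$ locations. A solution is a tree $T$ in $G$. Its cost $c(T)$ is the sum of its edge costs, and its sensing quality $F(T)$ is the value of a set function $F$ on its nodes. The *covering problem* asks for a cheapest tree of quality at least a quota $Q>0$. The *maximization problem* asks for a best tree of cost at most a budget $B$. In the *rooted* versions, the tree must contain a given node. Our assumptions are those of Krause et al. (2010).

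### 2.1 How is communication cost measured?

The cost of an edge is the expected number of transmissions needed to send a message across it. Hence every edge costs at least $1$, a fact also used in the original analysis (Krause et al., 2010, proof of Proposition 7). We write $d$ for shortest path distance.

### 2.2 What is assumed about sensing quality?

The function $F$ is given by a value oracle, is monotone, and has $F(\emptyset)=0$. Write $F(v\mid X)=F(X\cup\{v\})-F(X)$. We assume that $F$ is *submodular*, meaning that $F(v\mid X)\ge F(v\mid Y)$ whenever $X\subseteq Y$.

We also assume that $F$ is *$(r,\gamma)$-local*, for given $r>0$ and $0<\gamma\le1$:

$$F(X\cup Y)\ \ge\ F(X)+\gamma F(Y)\qquad\text{if } d(x,y)\ge r \text{ for all } x\in X,\ y\in Y. \tag{1}$$

Distinct nodes are at distance at least $1$, so all values $r\le1$ give the same condition. Asymptotic bounds are therefore read with $r\ge1$. Our explicit bounds hold for every $r>0$.

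### 2.3 Which earlier result is used?

We use the following algorithm for $k$-MST, writing $K$ for the number of nodes required.

**Fact** (Garg, 2005; see also Breen et al., 2023). *Given an undirected graph with nonnegative edge costs and an integer $K$, a deterministic polynomial-time algorithm finds a tree with at least $K$ nodes, if one exists, whose cost is at most twice the minimum for such trees. The same holds for trees required to contain a given root.*

This fact involves neither submodularity nor locality. It is the subroutine behind the Quota-MST step of pSPIEL.

## 3 Approximation algorithm

For a function $w$ on nodes, let $w(X)=\sum_{v\in X}w(v)$. Given a quota $Q$, the algorithm has three steps.

1. If a single node $v$ has $F(\{v\})\ge Q$, return it.
2. Order all of $V$ greedily as $g_1,\dots,g_n$. That is, with $P_i=\{g_1,\dots,g_i\}$, choose $g_i\notin P_{i-1}$ to maximize $F(g_i\mid P_{i-1})$. Give $g_i$ the *reward* $w(g_i)=F(g_i\mid P_{i-1})\ge0$.
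3. Set $q=\gamma Q/2$ and $K=3n$, and round the rewards to the integers
$$p(v)=1+\big\lfloor K\min\{1,\,w(v)/q\}\big\rfloor .$$
Form $G^+$ by attaching $p(v)-1$ new leaves to each node $v$, using edges of cost zero. Run Garg's algorithm on $G^+$ with target $K$. Delete the new leaves from its tree and return the result.

**Theorem 1.** *Let $F$ be an $(r,\gamma)$-local monotone submodular function. Suppose that some tree $T^*$ in $G$ has cost $\ell^*$ and node set $A^*$, with $F(A^*)\ge Q$. Then the algorithm returns, in deterministic polynomial time, a tree $T$ with*

$$c(T)\le(4r+2)\,\ell^*\qquad\text{and}\qquad F(T)\ge\gamma Q/3 .$$

With $Q=F(A^*)$, this gives cost $O(r)\,\ell^*$ and quality $\Omega(\gamma)F(A^*)$. The original theorem gives cost $O(r\dim(V,E))\,\ell^*$ and the same order of quality in expectation. Like pSPIEL, the algorithm needs a quota or a budget as input; budgets are treated in Section 3.2. The lemmas and theorems are proved in the Appendix.

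### 3.1 The greedy rewards

Two properties of the rewards drive the proof. The first is the classical observation (Edmonds, 1970) that they never overstate sensing quality.

**Lemma 2.** *Every $X\subseteq V$ satisfies $w(X)\le F(X)$, with equality if $X$ is a prefix $P_i$.*

The second says that an informative set has substantial reward nearby.

**Lemma 3.** *For every nonempty $A\subseteq V$, there is a set $S$ of $|A|$ nodes, each at distance less than $r$ from $A$, with $w(S)\ge\gamma F(A)/2$.*

By Lemma 3, adding short branches to $T^*$ produces a cheap tree of large reward. Step 3 finds a tree that is nearly as good, and Lemma 2 turns its reward back into sensing quality.

### 3.2 Budgets and roots

Suppose that we are given a budget $B\ge\ell^*$ instead of a quota. Run the algorithm for each positive quota of the form $Q=jF(\{v\})$, with $v\in V$ and $j\in\{1,\dots,n\}$. Among the trees returned, keep the best one of cost at most $(4r+2)B$.

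If $F(A^*)=0$, any single node suffices. Otherwise, let $\mu=\max_{v\in A^*}F(\{v\})$. Since $\mu\le F(A^*)\le n\mu$, the quota $\lfloor F(A^*)/\mu\rfloor\mu$ is tried, and it lies between $F(A^*)/2$ and $F(A^*)$. By Theorem 1, the tree we keep has quality at least $\gamma F(A^*)/6$.

For the rooted problems, test only the root in Step 1 and use the rooted algorithm in Step 3. The proof is unchanged, because the comparison tree it constructs contains every node of $T^*$.

## 4 Other uses of the greedy rewards

Theorem 1 does not depend on the results in this section.

### 4.1 Informative path planning

A robot can visit the set $S$ of Lemma 3 by making short detours. This removes the dimension and the randomness from Theorem 5 of Krause et al. (2010). As in their proof, a path may revisit nodes.

**Theorem 4.** *Given $s,t\in V$ and a budget $B$, suppose that some $s$–$t$ path of cost at most $B$ has node set $A^*$. Then a deterministic polynomial-time algorithm finds an $s$–$t$ path of cost at most $(4r+1)B$ and quality at least $\gamma F(A^*)/24$.*

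### 4.2 The original algorithm

Krause et al. state their theorem for pSPIEL. Our lemmas also give the guarantee for that particular algorithm, whose budgeted form is as follows.

1. Sample a partition of $V$ into parts of diameter at most $\alpha r$, such that each node is *padded* with probability at least $1/2$. A node is padded if its part contains all nodes within distance $r$ of it. Such partitions can be sampled in polynomial time with $\alpha=O(\dim(V,E))$ (Gupta et al., 2003). The padded nodes of each part form a *cluster* $C_i$.
2. Order each cluster greedily, and take the marginal gains as rewards. The first node is the cluster's *center*.
3. Build a graph $G'$ in which each cluster is a chain in greedy order. The chain edge that extends a prefix $X$ by a node $v$ costs $\max\{0,\operatorname{mst}(X\cup\{v\})-\operatorname{mst}(X)\}$, where $\operatorname{mst}$ is minimum spanning tree cost under $d$. Join every two centers by an edge whose cost is their distance.
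4. Among trees of $G'$ that contain a center and meet the budget, find one with at least $1/\kappa$ of the maximum reward. This takes polynomial time for an absolute constant $\kappa$ (Chekuri et al., 2008). Connect its nodes in $G$ by expanding their minimum spanning tree into shortest paths.

**Theorem 5.** *Let $T^*$ have cost $\ell^*$ and node set $A^*$. With budget $2(1+\alpha r)\ell^*$, pSPIEL returns a tree within that budget whose expected quality is at least $\gamma F(A^*)/(4\kappa)$.*

## 5 Related work

### 5.1 Sensor placement under locality

The model, the notion of $(r,\gamma)$-locality and the guarantee reproved here are due to Krause et al. (2006, 2010). Theirs is the only earlier proof we know for general $\gamma$ and general edge costs. Our proof of Theorem 5 keeps their outline, with Lemma 2 in place of their uncrossing argument.

### 5.2 Greedy labeling

The closest work is that of Khuller et al. (2014) on partial and budgeted connected domination. Two ideas used here are theirs: passing the gains of one greedy run to a quota tree algorithm, and examining the first $|A^*|$ greedy nodes near the optimum. They treat unit costs and *special* submodular functions, for which distant nodes have no effect on marginal gains, whatever else has been selected. They obtain a $1-1/e$ fraction of the optimum from a recurrence over the greedy steps.

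Condition (1) is weaker, since it allows a loss and is not assumed to hold after conditioning on earlier selections. What we add is the proof of Lemma 3 under this condition. It applies locality once, to all distant nodes of a greedy prefix together, and their reward then cancels. No recurrence is needed.

Xu et al. (2023) and Wang et al. (2025) study connected placements with a bounded number of nodes under $h$-hop independence, an exact form of locality. Lv et al. (2024) study a variant with curvature. We have not compared our argument with the full proofs in these three papers, and we claim no novelty for a dimension-free bound when $\gamma=1$.

### 5.3 Submodular optimization and network design

Bounding the gain of a set by the sum of its individual gains is standard in greedy analyses (Nemhauser et al., 1978). The reduction from rewards to node counts in Step 3 follows Johnson et al. (2000), with rounding added to keep the graph small.

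Without assuming locality, Belgi and Nutov (2026) obtain half the optimal value at $O(\log n)$ times the cost. Their result does not imply the guarantee considered here, whose cost factor can be constant.

## 6 Conclusions

For a local submodular objective, one greedy ordering supplies fixed rewards that never overstate quality and that recover a $\gamma/2$ fraction of the value of any set within distance $r$ of it. These two facts give the sensor placement guarantee of Krause et al., with no randomness and no dependence on dimension.

**Future work.** We have not treated robust placement with several objectives. Combining objectives by truncation need not preserve locality, so Lemma 3 does not apply directly.

## APPENDIX

### A. The main theorem

*Proof of Lemma 2.* Add the elements of $X$ in greedy order. By submodularity,

$$F(X)=\sum_{g_i\in X}F(g_i\mid X\cap P_{i-1})\ \ge\ \sum_{g_i\in X}F(g_i\mid P_{i-1})=w(X).$$

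If $X$ is a prefix, the two sums are identical. □

*Proof of Lemma 3.* Call a node *near* if its distance from $A$ is less than $r$. Every node of $A$ is near, so some prefix $P$ of the greedy order contains exactly $|A|$ near nodes. Let $S$ be the set of these nodes, and let $R=P\setminus S$. Every node of $R$ is at distance at least $r$ from $A$.

For all $a\in A$ and $g_i\in S$, we have $F(a\mid P)\le w(g_i)$. Indeed, the left side is zero if $a\in P$. Otherwise $a$ was available when $g_i$ was chosen, so $F(a\mid P)\le F(a\mid P_{i-1})\le w(g_i)$. Since $|A|=|S|$, it follows that

$$\sum_{a\in A}F(a\mid P)\le w(S). \tag{2}$$

Therefore

$$\begin{aligned}
w(R)+\gamma F(A)&\le F(R)+\gamma F(A) &&\text{by Lemma 2}\\
&\le F(R\cup A) &&\text{by locality}\\
&\le F(P\cup A) &&\text{by monotonicity}\\
&\le F(P)+w(S) &&\text{by submodularity and (2)}\\
&= w(R)+2w(S) &&\text{by Lemma 2, as $P$ is a prefix.}
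\end{aligned}$$

Subtracting $w(R)$ proves the lemma. □

*Proof of Theorem 1.* A node returned in Step 1 satisfies both bounds. If Step 1 returns nothing, then $|A^*|\ge2$. Since edges cost at least $1$, this gives $|A^*|\le2(|A^*|-1)\le2\ell^*$.

The rounding in Step 3 has two properties, for every $X\subseteq V$:

$$w(X)\ge q\ \Longrightarrow\ p(X)\ge K,\qquad\qquad p(X)\le n+K\,w(X)/q. \tag{3}$$

Both follow by summing $K\min\{1,w(v)/q\}\le p(v)\le1+Kw(v)/q$ over $v\in X$.

**The cost.** Apply Lemma 3 to $A^*$, and join each node of the resulting set $S$ to $T^*$ by a shortest path. A spanning tree of the union has cost at most

$$\ell^*+r|A^*|\le(2r+1)\ell^*$$

and reward at least $w(S)\ge\gamma F(A^*)/2\ge q$. By (3), this tree together with its new leaves has at least $K$ nodes in $G^+$. Hence Garg's algorithm returns a tree of cost at most $(4r+2)\ell^*$.

**The value.** The tree returned by Garg's algorithm has at least $K>1$ nodes, so it contains the neighbor of each new leaf that it uses. Deleting the new leaves therefore gives a tree $T$ in $G$, of the same cost, with $p(T)\ge K=3n$. By Lemma 2 and (3),

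$$F(T)\ge w(T)\ge 2q/3=\gamma Q/3 .$$

Finally, the algorithm makes $O(n^2)$ oracle calls and runs Garg's algorithm once, on at most $n(3n+1)$ nodes. □

### B. The further applications

*Proof of Theorem 4.* We use the following result of Chekuri et al. (2008). Given an undirected graph with nonnegative costs, endpoints $s,t$ and a feasible budget, a deterministic polynomial-time algorithm finds an $s$–$t$ path within the budget that visits at least one third of the maximum possible number of distinct nodes.

If $B<1$ or $F(A^*)=0$, a shortest $s$–$t$ path suffices, so we include it as a candidate. Otherwise $|A^*|\le B+1\le2B$. For each quota of Section 3.2, build $G^+$ with $K=6n$, run the cited algorithm with budget $(4r+1)B$, and remove the visits to new leaves. Return the best candidate.

Consider a quota with $F(A^*)/2\le Q\le F(A^*)$. Add to the comparison path a round trip to each node of the set $S$ from Lemma 3. The resulting path costs at most $B+2r|A^*|\le(4r+1)B$ and has reward at least $q$. Since (3) holds for any $K$, this path can visit $6n$ nodes of $G^+$ at no extra cost. The node set $X$ of the computed path thus has $p(X)\ge2n$. By Lemma 2 and (3),

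$$F(X)\ge w(X)\ge q/6\ge\gamma F(A^*)/24 .\qquad\square$$

*Proof of Theorem 5.* Let $A_i=A^*\cap C_i$, and let $\bar A=\bigcup_iA_i$ be the set of padded nodes of $A^*$. Select the first $|A_i|$ nodes of each chain. We show that they span an affordable tree of large reward in $G'$. If $\bar A$ is empty, the reward bound below is trivial.

**The cost.** Suppose that $m\ge1$ of the sets $A_i$ are nonempty. Choose one node from each, and order the chosen nodes along a traversal of $T^*$ of length $2\ell^*$. Each is within $\alpha r$ of its center, so the corresponding path through the centers costs at most $2\ell^*+2\alpha r(m-1)$. The selected prefixes contain at most $|A^*|-m$ chain edges, each costing at most the cluster diameter $\alpha r$. The total is at most

$$2\ell^*+2\alpha r(|A^*|-1)\le2(1+\alpha r)\ell^* .$$

**The value.** Apply the proof of Lemma 3 to $A_i$ within the ground set $C_i$, treating every node as near. Then $S$ is the selected prefix and $R=\emptyset$, so the locality step holds with $\gamma=1$. Thus the prefix has reward at least $F(A_i)/2$. By subadditivity, the selected tree has reward at least $F(\bar A)/2$.

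Let $w^*$ be the rewards of a greedy ordering of $A^*$ alone. They do not depend on the partition, so Lemma 2 gives

$$\mathbb E[F(\bar A)]\ge\mathbb E[w^*(\bar A)]\ge w^*(A^*)/2=F(A^*)/2 .$$

Hence the tree $T'$ that pSPIEL finds in $G'$ has expected reward at least $F(A^*)/(4\kappa)$.

**The return to $G$.** Since $T'$ contains a center, it consists of chain prefixes $X_i$ and a tree on their centers. The chain edges of $X_i$ cost at least $\operatorname{mst}(X_i)$ in total. So $\operatorname{mst}(\bigcup_iX_i)\le c(T')$, and the output meets the budget. Distinct clusters are more than $r$ apart. Applying (1) to one prefix at a time gives $F(\bigcup_iX_i)\ge\gamma\sum_iF(X_i)$, which by Lemma 2 is $\gamma$ times the reward of $T'$. □
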